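\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\bar}{\overline}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Reconstruction from eigenvalue processes]
{Reconstruction up to symmetry of non-degenerate matrix Brownian motions from eigenvalue processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60B20, 60J65, 60G35, 15A29}
\keywords{random matrix, eigenvalue process, Dyson's model, non-Markov property, germ $\sigma$-field, principal minors}

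\begin{document}

\begin{abstract}
We consider Brownian motion in real symmetric or complex Hermitian matrices with an arbitrary non-degenerate covariance. Unless the covariance is invariant under all changes of orthonormal basis, as in Dyson's model, the paths of any two eigenvalues on any time interval determine the matrix at each time of that interval, up to the symmetries of the covariance. We also find exactly when one eigenvalue suffices for this. For almost every covariance, a single eigenvalue generates the filtration of the whole matrix.
\end{abstract}

\maketitle

\section{Introduction}

Let $N\ge2$, let $\bF=\bR$ or $\bC$, and let $V$ be the space of $N\times N$ Hermitian matrices over $\bF$, with inner product $(x,y)=\tr(xy)$. The matrix-valued process of Dyson \cite{Dys62} is the standard Brownian motion of $V$,
\[
B(t)=
\begin{pmatrix}
B_{1,1}(t)&\cdots&\frac1{\sqrt2}B_{1,N}(t)\\
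\vdots&\ddots&\vdots\\
\frac1{\sqrt2}\bar{B_{1,N}(t)}&\cdots&B_{N,N}(t)
\end{pmatrix}.
\]
Its eigenvalues solve the closed system
\[
d\lambda_i(t)=d\beta_i(t)+\frac{\beta}{2}\sum_{j\ne i}\frac{dt}{\lambda_i(t)-\lambda_j(t)},
\qquad \beta=\dim_\bR\bF,
\]
driven by independent Brownian motions $\beta_i$, and so they form a Markov process. Katori and Tanemura \cite[Remark 3]{KT} suggested that unitary invariance is the condition for such a reduction. Fukushima, Tanida and Yano \cite{FTY} proved, for $N=2$, that the Markov property is lost when $1/\sqrt2$ is changed to $\sqrt{c/2}$ with $c\ne0,1$.

Their theorem shows that the past of the eigenvalues contains additional information, but it does not identify this information. We therefore ask: ``Once the invariance is broken, what exactly do the eigenvalues remember about the matrix?'' We answer this for every size and every non-degenerate covariance. They remember \emph{everything} that symmetry allows, and one or two of them already do so.

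Let $C$ be a symmetric positive definite linear operator on $V$, let $x_0\in V$, and set
\begin{equation}\label{Xi}
\Xi(t)=x_0+C^{1/2}B(t),\qquad q(x)=(x,Cx).
\end{equation}
The entries of $\Xi$ may have unequal variances and may be correlated. Let $K$ be the group of the maps $x\mapsto UxU^*$ and $x\mapsto U\bar xU^*$ of $V$, where $U$ is unitary over $\bF$. The symmetry group of the covariance is
\[
G=\{g\in K: gC=Cg\},
\]
and we write $\pi:V\to V/G$ for the quotient map. The elements of $G$ preserve both the eigenvalues and the law of the increments of $\Xi$. In particular $\pi(\Xi)$ is a Markov process, and the eigenvalues are functions of it.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues, regarded as functions on $V$. For a non-empty set $I\subset\{1,\dots,N\}$ put $\Lambda_I(t)=(\lambda_i(\Xi(t)))_{i\in I}$, and write $\Lambda$ for the process of all eigenvalues. Define
\[
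\cF_I(J)=\sigma(\Lambda_I(s):s\in J),\qquad
\cF_I(t+)=\bigcap_{\varepsilon>0}\cF_I([t,t+\varepsilon]).
\]
All $\sigma$-fields are completed, and $J$ always denotes an interval of positive length in $(0,\infty)$.

We say that $C$ is of \emph{Dyson type} if $Cx=ax+b(\tr x)\one$ for some constants $a$ and $b$, where $\one$ is the identity matrix. This is equivalent to $G=K$. We call $I$ \emph{exceptional} for $C$ in the following two cases:
\begin{itemize}
\item $C$ is of Dyson type;
\item $I$ has one element, and $\operatorname{Var}(u^*\Xi(1)u)=q(uu^*)$ is the same for all unit vectors $u\in\bF^N$.
\end{itemize}
For $N\ge3$ the second case is not contained in the first, as one sees from $q(x)=\tr x^2+\varepsilon(x_{11}x_{22}-|x_{12}|^2)$ with small $\varepsilon\neq0$.

\begin{Thm}\label{thm:main}
Let $\Xi$ be given by \eqref{Xi} with $C$ positive definite.

{\rm(i)} If $I$ is not exceptional, then for every $J$ and every $t>0$,
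\[
\cF_I(J)=\sigma\bigl(\pi(\Xi(s)):s\in J\bigr),\qquad
\cF_I(t+)=\sigma\bigl(\pi(\Xi(t))\bigr).
\]

{\rm(ii)} If $I$ is exceptional, then $\cF_I(t+)=\sigma(\Lambda_I(t))$ for every $t>0$.
\end{Thm}

Thus an infinitesimal piece of the path of $\Lambda_I$ reveals either the whole matrix modulo $G$, or nothing beyond the present value of $\Lambda_I$.

When $1/\sqrt2$ is replaced by $\sqrt{c/2}$ with $c>0$ and $c\ne1$, we have $q(uu^*)=c+(1-c)\sum_i|u_i|^4$, so no $I$ is exceptional. Here $G$ is generated by permutation matrices, diagonal unitary matrices and complex conjugation. Hence, in every size, the path of the largest eigenvalue alone determines all entries of $\Xi(t)$ up to these operations.

When $\one,C\one,C^2\one,\dots$ span $V$, the group $G$ is trivial, because it fixes these matrices. For Lebesgue-almost every $C$ they do span $V$, and $q(uu^*)$ is not constant. For such $C$, \emph{each single eigenvalue generates the filtration of $B$}, a Brownian motion of dimension $N(N+1)/2$ or $N^2$.

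The theorem also says how much has to be added to the eigenvalues in order to restore the Markov property.

\begin{Cor}\label{cor}
If $I$ is not exceptional, then $\pi(\Xi)$ is the smallest Markov extension of $\Lambda_I$. That is, if $Y$ is a Markov process and $\Lambda_I(t)$ is $\sigma(Y(t))$-measurable for all $t>0$, then so is $\pi(\Xi(t))$. In particular, $\Lambda$ is not Markov for any positive definite $C$ which is not of Dyson type.
\end{Cor}

The eigenvalues identify the covariance as well. Let $\Xi'$ be a second process of the form \eqref{Xi} in $V$, with data $(C',x_0')$. Primes will indicate the objects attached to it.

\begin{Thm}\label{thm:cov}
Let $N\ge3$, let $C$ and $C'$ be positive definite, and suppose that $I$ is not exceptional for $C$.

{\rm(i)} Unless $C'=gCg^{-1}$ for some $g\in K$, the laws of $\Lambda_I$ and $\Lambda_I'$ on every $J$ are mutually singular.

{\rm(ii)} The processes $\Lambda_I$ and $\Lambda_I'$ have the same law if and only if $C'=gCg^{-1}$ and $x_0'=gx_0$ for some $g\in K$.
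\end{Thm}

All these results will be deduced from a deterministic statement. On the set $V^\circ$ of matrices with simple spectrum the $\lambda_i$ are analytic. For functions on $V^\circ$ put
\[
\Gamma(f,h)=(\nabla f,C\nabla h).
\]
An \emph{$I$-bracket} is an expression built from the $\lambda_i$, $i\in I$, by applying $\Gamma$ finitely many times, such as $\lambda_i$ or $\Gamma(\lambda_i,\Gamma(\lambda_i,\lambda_j))$. It defines a function $f$ when computed with $C$, and a function $f'$ when computed with $C'$. We write $(C,x)\sim_I(C',x')$ if $f(x)=f'(x')$ for all $I$-brackets, and we omit $I$ when $I=\{1,\dots,N\}$.

\begin{Thm}\label{thm:rigid}
One can assign to each positive definite $C$ a Borel set $\Omega_C\subset V^\circ$ of full Lebesgue measure so that the following hold for $x\in\Omega_C$ and $x'\in\Omega_{C'}$.

{\rm(i)} If $I$ is not exceptional for $C$ and $(C,x)\sim_I(C',x')$, then $x$ and $x'$ have the same eigenvalues.

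{\rm(ii)} Suppose that $C$ is not of Dyson type, and that $N\ge3$ or $C'=C$. If $(C,x)\sim(C',x')$, then $x'=gx$ and $C'=gCg^{-1}$ for some $g\in K$.
\end{Thm}

Reading a hidden state from quadratic variations is a familiar idea in filtering theory (see, e.g., \cite{JL}). Adler, Nordenstam and van Moerbeke \cite{ANM} used one cross variation to show that the spectra of three consecutive minors of $B$ are not Markov, and Yabuoku \cite{Yab} expressed the quadratic variations of the eigenvalues of a tridiagonal process through its minors. The point of Theorem \ref{thm:rigid} is that the iterated brackets miss nothing but the symmetries. This is special to eigenvalues. For polynomial functions of Brownian motion in general, closing under the generator leads to the Laplacian algebras of Mendes and Radeschi \cite{MR}, and their level sets need not be orbits of any group, as the isoparametric hypersurfaces of \cite{FKM} show. For deterministic families of matrices the spectrum is not sufficient either, and reconstruction uses additional data on the eigenvectors \cite{ZCHO}.

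Non-degeneracy cannot simply be dropped. For $c=0$ and $x_0=0$, the function $q(uu^*)$ is not constant, but the largest eigenvalue is a maximum of independent Brownian motions and its germ at a fixed time contains only its value. We do not treat degenerate covariances, tridiagonal models or quaternion matrices.

\section{Information carried by the eigenvalue processes}

In this section we take Theorem \ref{thm:rigid} for granted.

\begin{Lem}\label{lem:qv}
Let $f$ be an $I$-bracket. Then $f(\Xi(t))$ is $\cF_I(J)$-measurable for $t\in J$. Moreover, under any coupling of $\Xi$ and $\Xi'$, almost surely on the event $\{\Lambda_I=\Lambda_I'\text{ on }J\}$ we have $f(\Xi(t))=f'(\Xi'(t))$ for all $t\in J$.
\end{Lem}

\begin{proof}
The set $V\setminus V^\circ$ is a finite union of submanifolds of codimension at least two. It is therefore polar, and almost surely $\Xi(t)\in V^\circ$ for all $t>0$. For smooth $f,h$ on $V^\circ$, It\^o's formula gives
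\[
d\langle f(\Xi),h(\Xi)\rangle_t=\Gamma(f,h)(\Xi(t))\,dt,\qquad t>0.
\]
The increments of the covariation are limits in probability of sums of products of increments of $f(\Xi)$ and $h(\Xi)$. The continuous process $\Gamma(f,h)(\Xi)$ is obtained from them by differentiation. Both assertions follow by induction on the length of the bracket.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use the following consequence of Lusin's separation theorem: if $\Phi$ and $\Psi$ are Borel maps from a Borel subset of $V$ into Polish spaces and $\Psi$ is constant on the fibres of $\Phi$, then $\Psi$ is $\sigma(\Phi)$-measurable. We also note that every event of $\cF_I(t+)$ agrees almost surely with an event
\begin{equation}\label{germ}
\{\Lambda_I(t+\cdot)\in A\},
\end{equation}
where $A$ belongs to the uncompleted germ $\sigma$-field at time $0$ of the path space. To see this, choose a version for each interval $[t,t+1/n]$ and take the upper limit.

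(i) There are countably many $I$-brackets, and by Theorem \ref{thm:rigid}(i) with $C'=C$ they determine all eigenvalues on $\Omega_C$. Since $\Xi(s)\in\Omega_C$ almost surely, Lemma \ref{lem:qv} shows that $\Lambda(s)$ is $\cF_I(J)$-measurable for each $s\in J$. We repeat this argument with all eigenvalues and Theorem \ref{thm:rigid}(ii), and find that $\pi(\Xi(s))$ is $\cF_I(J)$-measurable. As $\Lambda_I(s)$ is a function of $\pi(\Xi(s))$, the first identity follows. So does the inclusion $\sigma(\pi(\Xi(t)))\subset\cF_I(t+)$.

Conversely, let $\varphi(x)$ be the probability of $\{\Lambda_I\in A\}$ when $\Xi$ starts from $x$. This Borel function is $G$-invariant, and by Blumenthal's law it takes only the values $0$ and $1$. By the Markov property, \eqref{germ} agrees almost surely with $\{\varphi(\Xi(t))=1\}$, which belongs to $\sigma(\pi(\Xi(t)))$.

(ii) The gradient of $\lambda_i$ is the spectral projection $P_i$. For exceptional $I$, the positive definite matrix $\Gamma(\lambda_i,\lambda_j)=(P_i,CP_j)$, $i,j\in I$, is constant. By It\^o's formula and L\'evy's theorem,
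\[
\Lambda_I(t+s)=\Lambda_I(t)+w(s)+\int_0^s\mu(\Xi(t+r))\,dr,
\]
where $w$ is a non-degenerate Brownian motion in the filtration of $\Xi(t+\cdot)$ and $\mu$ is continuous on $V^\circ$. Stop the drift when $\int_0^s|\mu(\Xi(t+r))|^2dr$ reaches $n$, apply Girsanov's theorem, and let $n\to\infty$. This shows that the law of $\Lambda_I(t+\cdot)$ on $[0,1]$ is absolutely continuous with respect to that of $\Lambda_I(t)+w$. Under the latter law, Blumenthal's law shows that $A$ agrees almost surely with an event depending only on the initial point. The same is then true under the former.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorem \ref{thm:main} with $J=[t/2,t]$ and $J=[t,2t]$, an event of $\sigma(\pi(\Xi(t)))$ belongs both to the past and to the future of $Y$ at time $t$. It is thus conditionally independent of itself given $Y(t)$, and so it belongs to $\sigma(Y(t))$.

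Suppose that $C$ is not of Dyson type and $\Lambda$ is Markov. Since $q$ is $G$-invariant, $q(\Xi(1))$ is then almost surely a function of $\Lambda(1)$. For each $g\in K$ we get $q\circ g=q$ almost everywhere, hence everywhere. This means $G=K$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
(i) If the laws are not mutually singular, we can couple $\Xi$ and $\Xi'$ so that $\Lambda_I=\Lambda_I'$ on $J$ with positive probability. Almost surely on this event, Lemma \ref{lem:qv} and Theorem \ref{thm:rigid}(i) give $\Lambda=\Lambda'$ at all rational times of $J$, and hence on $J$. Lemma \ref{lem:qv} and Theorem \ref{thm:rigid}(ii), applied at one fixed time, now give $C'=gCg^{-1}$.

(ii) The condition is clearly sufficient. If the laws agree, we may assume $C'=C$ by (i). For $t>0$ the laws of $\Xi$ and $\Xi'$ on $[t,2t]$ are then equivalent. So a Borel functional which produces $\pi(\Xi(t))$ from $\Lambda_I$ on $[t,2t]$ also produces $\pi(\Xi'(t))$ from $\Lambda_I'$. Hence $\pi(\Xi(t))$ and $\pi(\Xi'(t))$ have the same law, and letting $t\to0$ we obtain $\pi(x_0)=\pi(x_0')$.
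\end{proof}

\section{Algebras of brackets and their gradients}

In this section we collect the properties of brackets which will be needed later. To handle $C$ and $C'$ together, we work with pairs $(f,f')$ of functions, denoted simply by $f$. Operations act componentwise, with $C$ in the first component and $C'$ in the second. The constants, the $\lambda_i$ and the polynomials $\tr x^n$ stand for pairs with equal components. We put $p(x)=\frac12\tr x^2$, so that $\nabla p(x)=x$ and $\Gamma(p,p)=q$.

Let $\cA_I$ be the real algebra generated by the constants and the $I$-brackets, and let $\cA=\cA_{\{1,\dots,N\}}$. By the Leibniz rule, $\cA_I$ is closed under $\Gamma$. The relation $(C,x)\sim_I(C',x')$ says that $f(x)=f'(x')$ for all $f\in\cA_I$.

The first lemma is an algebraic form of the fact that a Riemannian submersion maps horizontal geodesics to geodesics. We write $\partial^nf$ for the $n$-th derivative, viewed as a symmetric multilinear form.

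\begin{Lem}\label{lem:line}
If an algebra of pairs of smooth functions is closed under $\Gamma$ and contains $f,h_1,\dots,h_n$, then it contains $\partial^nf[C\nabla h_1,\dots,C\nabla h_n]$.
\end{Lem}

\begin{proof}
The case $n=1$ is the assumption. Let $X=C\nabla h$. The derivative of $X$ in the direction $X$ is $\frac12C\nabla\Gamma(h,h)$, so that
\[
\partial^{n+1}f[X,\dots,X]
=\Gamma\bigl(h,\partial^nf[X,\dots,X]\bigr)
-\frac n2\,\partial^nf[C\nabla\Gamma(h,h),X,\dots,X].
\]
Induction and polarization complete the proof.
\end{proof}

Put $\Gamma_n(f,h)=(\nabla f,C^n\nabla h)$ for $n\ge0$. Thus $\Gamma_1=\Gamma$, while $\Gamma_0$ is the bracket of Dyson's model. Let $\cB$ be the smallest algebra of pairs of polynomials which contains the constants, $q$ and all $\tr x^n$, and is closed under $\Gamma_0$.

\begin{Lem}\label{lem:B}
The algebra $\cA$ is closed under every $\Gamma_n$, and so $\cB\subset\cA$. If $f,h\in\cB$, then $f\circ\nabla h\in\cB$.
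\end{Lem}

\begin{proof}
Let $Ef=\Gamma(p,f)=(Cx,\nabla f)$. Since $\nabla Ef=C\nabla f+(\nabla^2f)(Cx)$, we have
\[
2\Gamma_{n+1}(f,h)=\Gamma_n(Ef,h)+\Gamma_n(f,Eh)-E\Gamma_n(f,h).
\]
Hence $\cA$ is closed under $\Gamma_n$ for $n\ge1$. There is a polynomial which vanishes at $0$ and equals $1$ on the spectra of $C$ and $C'$. Therefore $\Gamma_0$ is a linear combination of the $\Gamma_n$ with $n\ge1$.

For the last assertion, put $k=h-p$. Then $f(\nabla h(x))=f(x+\nabla k(x))$ is the finite sum $\sum_n\partial^nf[\nabla k,\dots,\nabla k]/n!$. Its terms lie in $\cB$ by Lemma \ref{lem:line}, applied with both covariances equal to the identity.
\end{proof}

If $C'$ is replaced by $gC'g^{-1}$ with $g\in K$, every second component $f'$ is replaced by $f'\circ g^{-1}$. The first components do not depend on $C'$, and neither does the linear space
\[
H_x=\{\nabla f(x):f\in\cB\}\subset V.
\]
It contains $Cx$ and all powers $x^n$, $n\ge0$.

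Given an orthonormal basis $u=(u_1,\dots,u_N)$ of $\bF^N$, we write $P_i=u_iu_i^*$ and $y_{ij}=u_i^*yu_j$. From now on, \emph{matrix entries and the word ``diagonal'' refer to an eigenbasis of the point $x$ under consideration}. For $x\in V^\circ$, the space $H_x$ contains all real diagonal matrices.

Write $[y,z]=yz-zy$. For skew-Hermitian $A$, the derivative of $q(e^{sA}xe^{-sA})$ at $s=0$ is $2\tr(A[x,Cx])$. Consequently,
\begin{equation}\label{const}
q(uu^*)\text{ is constant}\iff (CP_j)_{jm}=0\text{ for all bases and all }m\ne j.
\end{equation}
Likewise,
\begin{equation}\label{dyson}
\text{all $CP_j$ are diagonal in all bases}\ \Longrightarrow\ \text{$C$ is of Dyson type}.
\end{equation}
Indeed, in that case $[x,Cx]=0$ for all $x$. So $q$ is a symmetric quadratic form in the eigenvalues, that is, $q(x)=a\tr x^2+b(\tr x)^2$.

For the rest of this section, let $N\ge3$ and let $C$ not be of Dyson type. For a basis $u$ and $d\in\bR^N$ put $x=\sum_id_iP_i$, and let $\ell_{ij}:H_x\to\bC$ be the real-linear map $v\mapsto v_{ij}$. Note that $\ell_{ji}=\bar{\ell_{ij}}$. We write $\propto$ for linear dependence over $\bC$. For distinct $i,j,k$ consider the conditions
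\begin{enumerate}
\item[(a)] $(Cy)_{ik}=0$ for every real diagonal $y$ with $y_{ii}=y_{jj}$;
\item[(b)] $\ell_{ij}\propto\ell_{ji}$;
\item[(c)] $\ell_{ij}\propto\ell_{ik}$;
\item[(d)] $\ell_{ij}\ell_{jk}\ell_{ki}$ is real-valued.
\end{enumerate}
On substituting $v=\nabla f(x)$, each becomes the vanishing of a family of analytic functions of $(u,d)$. None is affected by multiplying the $u_i$ by scalars of modulus one. So we may let $(u,d)$ range over the connected manifold $SO(N)\times\bR^N$ or $U(N)\times\bR^N$, where each condition holds either everywhere or only on a closed null set. Permuting the pairs $(u_i,d_i)$ shows that this alternative does not depend on the indices. We say accordingly that the condition \emph{holds} or \emph{fails}.

Call $x\in V^\circ$ \emph{regular} if $\dim H_x$ is maximal and every condition which fails is violated at $x$ for all choices of distinct indices. The map $(u,d)\mapsto x$ is proper, and over $V^\circ$ it is a submersion whose fibres consist of the above rescalings and permutations. Hence the regular points form an open set of full measure.

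\begin{Lem}\label{lem:test}
Let $x$ be regular and $i\ne j$. There are a real diagonal $y$ with $y_{ii}=y_{jj}$ and an element $v\in H_x$ with $v_{ij}=0$ such that
\[
(Cy)_{ik}\,(Cy)_{jk}\,v_{ik}\,v_{jk}\ne0\qquad\text{for all }k\notin\{i,j\}.
\]
In particular, none of the maps $\ell_{ik}$ is zero.
\end{Lem}

\begin{proof}
Suppose that (a) holds. The choice $y=P_k$ gives $(CP_k)_{ik}=0$ for all $i\ne k$ and all bases. The choice $y=P_i+P_j$ then gives $(CP_j)_{ik}=0$ for distinct $i,j,k$. This contradicts \eqref{dyson}, so (a) fails.

Avoiding finitely many proper subspaces, we can therefore choose $y$ with $y_{ii}=y_{jj}$, $y_{kk}\ne y_{ii}$ and $(Cy)_{ik}(Cy)_{jk}\ne0$ for all $k\notin\{i,j\}$. Write $y=\phi(x)$ with a real polynomial $\phi$. The map $z\mapsto\phi(z)$ is the gradient of an element of $\cB$, so $h(z)=q(\phi(z))$ belongs to $\cB$ by Lemma \ref{lem:B}. The off-diagonal entries of $v=\nabla h(x)$ are
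\[
v_{kl}=2\,\frac{y_{kk}-y_{ll}}{x_{kk}-x_{ll}}\,(Cy)_{kl},
\]
and so $v$ has the required properties.
\end{proof}

\section{Determination of the matrix and the covariance by brackets}

Call $x$ \emph{principal} if its stabilizer in $G$ acts trivially on the normal space of the orbit $Gx$ at $x$. By the principal orbit theorem for compact groups (see \cite[Ch.~IV]{Bre}), all points of an open set of full measure are principal. For an index $j$ and $S\subset\{1,\dots,N\}$, consider the analytic function
\[
R_{j,S}(x)=\sum_{l\in S}\sum_{m\notin S}\frac{|(CP_j)_{lm}|^2}{\lambda_l(x)-\lambda_m(x)}
\]
on the connected set $V^\circ$, where $P_j=\nabla\lambda_j(x)$. We take for $\Omega_C$ an open set of full measure in $V^\circ$ whose points are principal, are not zeros of any $R_{j,S}\not\equiv0$, and are regular if $N\ge3$ and $C$ is not of Dyson type.

The proof of Theorem \ref{thm:rigid} has four steps. First, we pass from one or two eigenvalues to all of them. The argument uses the trace test for factors of a polynomial (cf.\ \cite{SVW}).

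\begin{Lem}\label{lem:all}
Let $I$ not be exceptional for $C$, and let $x\in\Omega_C$ and $x'\in V^\circ$. If $(C,x)\sim_I(C',x')$, then $x$ and $x'$ have the same eigenvalues.
\end{Lem}

\begin{proof}
If $q(uu^*)$ is not constant, take $j=k\in I$. Otherwise take two different indices $j,k\in I$. In both cases, for every $m\notin\{j,k\}$ there is a basis in which $(CP_j)_{km}\ne0$. This follows by relabelling from \eqref{const} in the first case, and from \eqref{const} and \eqref{dyson} in the second. We deduce that
\begin{equation}\label{R}
R_{j,S}(x)\ne0\qquad\text{if }k\in S\text{ and }S\cup\{j\}\ne\{1,\dots,N\}.
\end{equation}
Indeed, choose $m\notin S\cup\{j\}$ and fix such a basis. As a rational function of the eigenvalues, $R_{j,S}$ has a pole along $\lambda_k=\lambda_m$, and so $R_{j,S}\not\equiv0$.

Let $M=C\nabla\lambda_j(x)$ and $M'=C'\nabla\lambda_j(x')$. By Lemma \ref{lem:line}, the analytic functions $\lambda_k(x+sM)$ and $\lambda_k(x'+sM')$ have the same Taylor series at $s=0$. For small $s$ they give a common root of
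\[
\chi(z,s)=\det(z\one-x-sM),\qquad \chi'(z,s)=\det(z\one-x'-sM').
\]
Let $\psi$ be the greatest common divisor of $\chi$ and $\chi'$ in $\bR(s)[z]$, taken monic in $z$. It is a polynomial in $(z,s)$ by Gauss's lemma, and it vanishes on the common root by B\'ezout's identity. Hence there is a set $S\ni k$ such that, for small $s$,
\[
\psi(z,s)=\prod_{l\in S}\bigl(z-\lambda_l(x+sM)\bigr).
\]
The total degree of $\chi$ equals its degree in $z$, and this property passes to its factors. So $\sum_{l\in S}\lambda_l(x+sM)$ is an affine function of $s$. On the other hand, the perturbation formula
\[
\lambda_l(x+sM)=\lambda_l(x)+sM_{ll}+s^2\sum_{m\ne l}\frac{|M_{lm}|^2}{\lambda_l(x)-\lambda_m(x)}+O(s^3)
\]
shows that its coefficient of $s^2$ is $R_{j,S}(x)$. By \eqref{R}, the set $S$ contains every $l\ne j$. Setting $s=0$, we see that $\lambda_l(x)$ is an eigenvalue of $x'$ for all $l\ne j$. So is $\lambda_j(x)$, since $j\in I$.
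\end{proof}

In the next four lemmas we assume that $N\ge3$ and that $C$ is not of Dyson type.

Second, we compare the gradients at $x$ and $x'$ through their principal minors. That principal minors determine a suitable single matrix up to diagonal similarity and transposition goes back to Engel and Schneider \cite{ES} and Loewy \cite{Loe}. We need one similarity which serves the whole space $H_x$, and we give a direct proof.

\begin{Lem}\label{lem:minor}
Let $x$ be regular, and let $T:H_x\to V$ be a linear map such that corresponding principal minors of $v$ and $Tv$ agree for all $v$. Then $T$ is the restriction of an element of $K$. Moreover, if {\rm(d)} holds, then $x$ has an eigenbasis in which all elements of $H_x$ are real.
\end{Lem}

\begin{proof}
Put $m_{ij}(v)=(Tv)_{ij}$. The minors of size at most three give
\[
m_{ii}=\ell_{ii},\qquad m_{ij}m_{ji}=\ell_{ij}\ell_{ji},\qquad
\re(m_{ij}m_{jk}m_{ki})=\re(\ell_{ij}\ell_{jk}\ell_{ki}).
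\]
The complex-valued polynomials on $H_x$ form a unique factorization domain. Hence $m_{ij}\propto\ell_{ij}$ or $m_{ij}\propto\ell_{ji}$. The products $\rho=\ell_{ij}\ell_{jk}\ell_{ki}$ and $\rho'=m_{ij}m_{jk}m_{ki}$ have the same modulus and real part, so that $(\rho'-\rho)(\rho'-\bar\rho)=0$. Thus $\rho'\equiv\rho$ or $\rho'\equiv\bar\rho$, and we call the triangle $\{i,j,k\}$ \emph{positive} or \emph{negative} accordingly. We claim that
\begin{equation}\label{edge}
\begin{aligned}
m_{ij}&\propto\ell_{ij}&&\text{if $\{i,j,k\}$ is positive},\\
m_{ij}&\propto\ell_{ji}&&\text{if $\{i,j,k\}$ is negative}.
\end{aligned}
\end{equation}
Suppose that the first line is false. Then $m_{ij}\propto\ell_{ji}$ and (b) fails. As $\ell_{ji}$ divides $\rho$, we have $\ell_{ji}\propto\ell_{jk}$ or $\ell_{ji}\propto\ell_{ki}$. In either case (c) is satisfied for one triple, and hence for all triples since $x$ is regular. Using (c) and its complex conjugate, we get $\ell_{ij}\propto\ell_{ik}\propto\ell_{jk}\propto\ell_{ji}$. This is (b), a contradiction. The second line follows on replacing $Tv$ by $\bar{Tv}$.

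If (d) holds, all triangles are positive. If (d) fails, each triangle has exactly one sign, and we show that $\{i,j,k\}$ and $\{i,j,l\}$ have the same sign. When (b) fails, this follows from \eqref{edge}. When (b) holds, we can write $\ell_{ab}=\theta_{ab}r_{ab}$ and $m_{ab}=\theta'_{ab}r_{ab}$, with real-valued linear forms $r_{ab}=r_{ba}$ and constants $\theta_{ab},\theta_{ab}'$ of modulus one. Put
\[
\alpha=\theta_{ik}\theta_{kj}\theta_{ji},\qquad \gamma=\theta_{ij}\theta_{jl}\theta_{li},
\]
and define $\alpha'\in\{\alpha,\bar\alpha\}$ and $\gamma'\in\{\gamma,\bar\gamma\}$ in the same way from $\theta'$. Take $v$ from Lemma \ref{lem:test}, and compare the minors of $v$ and $Tv$ on $\{i,j,k,l\}$. The permutations whose cycles have length at most three contribute the same total to both. Since $v_{ij}=(Tv)_{ij}=0$, the only other terms come from the cycle $(i\,k\,j\,l)$ and its inverse. Hence $\re(\alpha'\gamma')=\re(\alpha\gamma)$, that is,
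\[
\im\alpha'\,\im\gamma'=\im\alpha\,\im\gamma\ne0.
\]
So the two signs agree.

Any two triangles are joined by a chain of triangles with common edges. After composing $T$ with complex conjugation if necessary, we may thus assume that all triangles are positive. By \eqref{edge}, $m_{ij}=\omega_{ij}\ell_{ij}$ with constants satisfying $|\omega_{ij}|=1$, $\omega_{ji}=\bar{\omega_{ij}}$ and $\omega_{ij}\omega_{jk}\omega_{ki}=1$. Therefore $Tv=DvD^*$ with $D=\operatorname{diag}(1,\omega_{21},\dots,\omega_{N1})$.

If (d) holds, no complex conjugation was needed in the last paragraph. Applying the result to $Tv=\bar v$, we get $\bar v=DvD^*$ on $H_x$. Then $D^{1/2}vD^{-1/2}$ is real for all $v\in H_x$, where $D^{1/2}$ is a diagonal square root of $D$.
\end{proof}

\begin{Lem}\label{lem:grad}
Let $x$ be regular, let $x'\in V$, and suppose that $f(x)=f'(x')$ for all $f\in\cB$. Then there is $g\in K$ such that $\nabla f'(x')=g\nabla f(x)$ for all $f\in\cB$. In particular, $x'=gx$.
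\end{Lem}

\begin{proof}
Since $\tr x^n=\tr (x')^n$ for all $n$, there is $g_0\in K$ with $g_0x'=x$. Since $\Gamma_0(f,f)\in\cB$, the vectors $\nabla f(x)$ and $\nabla f'(x')$ have the same length. Hence
\[
T(\nabla f(x))=g_0\nabla f'(x')
\]
defines a linear map on $H_x$. It fixes the powers of $x$, and so all real diagonal matrices. It preserves spectra, because $\tr\bigl((\nabla f)^n\bigr)\in\cB$ by Lemma \ref{lem:B}. Therefore $\det(D+Tv)=\det(D+v)$ for all $v\in H_x$ and all real diagonal $D$. The coefficients of these polynomials in $D$ are the principal minors, so Lemma \ref{lem:minor} gives $g$. The last assertion is the case $f=p$.
\end{proof}

Third, we show that agreement of the gradients spreads from $x$ to all of $H_x$. Moving along gradient lines in this way is in the spirit of Wilking's dual foliations \cite{Wil}. Consider the algebraic set
\[
Z=\{z\in V: f(z)=f'(z)\text{ and }\nabla f(z)=\nabla f'(z)\text{ for all }f\in\cB\}.
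\]
Taking $f=q$, we see that $Z$ is contained in the linear space $L=\ker(C-C')$.

\begin{Lem}\label{lem:spread}
If $x\in Z$ is regular, then $H_x\subset Z$, and $y^n\in L$ for all $y\in H_x$ and $n\ge1$.
\end{Lem}

\begin{proof}
For $f,h\in\cB$, the two components of $f\circ\nabla h$ agree at $x$, and $\nabla h(x)=\nabla h'(x)$. Hence
\begin{equation}\label{agree}
f=f'\quad\text{on }H_x\qquad\text{for all }f\in\cB.
\end{equation}
Choose $v=\nabla h(x)\in H_x$ with non-zero off-diagonal entries and, if (d) fails, with $v_{12}v_{23}v_{31}\notin\bR$. Such $v$ are dense in $H_x$. Let $s\ne0$ be so small that $y=x+sv$ is regular and the operator $Q=\mathrm{id}+s\nabla^2h(x)$ is invertible.

We first show that $x\in H_y$. For $f\in\cB$, the gradient of $f\circ\nabla(p+sh)$ at $x$ is $Q\nabla f(y)$. Thus $QH_y\subset H_x$, and equality holds since the dimensions agree. Moreover,
\[
Qx=x+s\nabla\bigl(\Gamma_0(p,h)-h\bigr)(x)\in H_x.
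\]
Hence $x=\nabla k(y)$ for some $k\in\cB$.

As $y\in H_x$, we may apply Lemma \ref{lem:grad} to the points $y$ and $y$, by \eqref{agree}. We obtain $g\in K$ with $gy=y$ and $\nabla f'(y)=g\nabla f(y)$ for all $f\in\cB$. Differentiating \eqref{agree} for $f=k$ at $y$ in the direction $x$, we get $(x,x)=(gx,x)$. Since $g$ is an isometry, $gx=x$. Thus $g$ fixes both $x$ and $v$.

A unitary matrix commuting with $x$ and $v$ is scalar. So if $g$ has the form $z\mapsto UzU^*$, it is the identity. Otherwise $\bF=\bC$ and $gz=U\bar zU^*$ with $U$ diagonal. Then $gv=v$ forces $v_{12}v_{23}v_{31}\in\bR$, so that (d) holds. By Lemma \ref{lem:minor}, complex conjugation $\tau$ in a suitable eigenbasis of $y$ fixes $H_y$ pointwise, and $H_y$ contains $x$ and $v$. Then $g\tau$ is a conjugation by a unitary matrix fixing $x$ and $v$, whence $g=\tau$. In all cases $g$ fixes $H_y$ pointwise, which means that $y\in Z$.

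Since $Z$ is algebraic, it contains the whole line $x+\bR v$. By density it contains $x+H_x=H_x$. Finally, every $y\in H_x$ close to $x$ is a regular point of $Z$, and what we have just proved gives $y^n\in H_y\subset Z\subset L$. The polynomial identity $(C-C')(y^n)=0$ extends to all $y\in H_x$.
\end{proof}

Fourth, we conclude that the covariances coincide. The powers in Lemma \ref{lem:spread} span $V$ except in one case, and in that case we find symmetries which supply the missing directions.

\begin{Lem}\label{lem:equal}
If $x\in Z$ is regular, and is principal for both $G$ and $G'$, then $C=C'$.
\end{Lem}

\begin{proof}
The space $L$ contains the real diagonal matrices. Put $y=\sum_ld_lP_l+sv$ with $v\in H_x$. By Lemma \ref{lem:spread}, all coefficients of $y^n$, as a polynomial in $(d,s)$, lie in $L$. The coefficient of $sd_id_j$ in $y^3$ gives
\begin{equation}\label{cubic}
P_ivP_j+P_jvP_i\in L\qquad(i\ne j,\ v\in H_x).
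\end{equation}
If $\bF=\bR$, or if $\bF=\bC$ and (b) fails, then $\ell_{ij}(H_x)=\bF$ for all $i\ne j$, and so $L=V$. Two cases remain, both with $\bF=\bC$.

\emph{Case 1: {\rm(b)} holds and {\rm(d)} fails.} Each $\ell_{ij}(H_x)$ is a real line $\bR\theta_{ij}$, and $\theta_{ik}\theta_{kj}\notin\bR\theta_{ij}$ for distinct $i,j,k$. Take $v$ from Lemma \ref{lem:test}. Since $v_{ij}=0$, the coefficient of $s^2d_id_jd_k$ in $y^5$ is
\[
P_ivP_kvP_j+P_jvP_kvP_i.
\]
Its $(i,j)$ entry $v_{ik}v_{kj}$ lies outside $\bR\theta_{ij}$. Together with \eqref{cubic}, this gives $L=V$.

\emph{Case 2: {\rm(d)} holds.} By Lemma \ref{lem:minor} we may choose the eigenbasis so that $H_x$ is real. Let $\tau$ be complex conjugation in this basis, and let $W$ be its fixed space, the real symmetric matrices. By \eqref{cubic},
\begin{equation}\label{W}
C=C'\quad\text{on }W.
\end{equation}
The derivation of \eqref{W} used only that $x$ is a regular point of $Z$. This remains true if $C'$ is replaced by $\tau C\tau$, because then $f'=f\circ\tau$ and $\nabla f'(x)=\tau\nabla f(x)=\nabla f(x)$. Hence $Cw=\tau Cw$ for $w\in W$. So $C$ preserves $W$, and so does $C'$ by \eqref{W}. Being symmetric, both operators commute with $\tau$.

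Thus $\tau$ belongs to the stabilizers of $x$ in $G$ and in $G'$. Since $x$ is principal, the normal spaces of both orbits at $x$ lie in $W$. In other words, both tangent spaces contain $W^\perp$.

Fix $i\ne j$ and put $F=\sqrt{-1}\,(u_iu_j^*+u_ju_i^*)$. Then $[F,x]\in W^\perp$. Hence there are skew-Hermitian matrices $A$ and $A'$ with $[A,x]=[A',x]=[F,x]$ such that $[A,\cdot\,]$ commutes with $C$ and $[A',\cdot\,]$ commutes with $C'$. Both $A-F$ and $A'-F$ are diagonal. Now let $y$ be the diagonal matrix of Lemma \ref{lem:test}. It commutes with $A$ and $A'$, so by \eqref{W},
\[
[A,Cy]=C[A,y]=0,\qquad [A',Cy]=[A',C'y]=C'[A',y]=0.
\]
The diagonal matrix $A-A'$ therefore commutes with $Cy$. As $(Cy)_{ik}(Cy)_{jk}\ne0$ for all $k\notin\{i,j\}$, it is scalar. It follows that
\[
C[F,x]=[A,Cx]=[A',C'x]=C'[F,x].
\]
As $i$ and $j$ vary, the matrices $[F,x]$ span $W^\perp$. With \eqref{W} this gives $C=C'$.
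\end{proof}

It remains to put the steps together.

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Part (i) is Lemma \ref{lem:all}. For part (ii), Lemma \ref{lem:B} shows that $f(x)=f'(x')$ for all $f\in\cB$.

Let $N\ge3$, take $g$ from Lemma \ref{lem:grad}, and replace $(C',x')$ by $(g^{-1}C'g,\,x)$. Then $x$ is a regular point of $Z$ and is principal for both symmetry groups. Lemma \ref{lem:equal} gives $g^{-1}C'g=C$, as required.

Let $N=2$ and $C'=C$. In this size, $K$ consists of all orthogonal maps of $V$ which fix $\one$. Applying the $\Gamma_n$ to $\tr x$ and $p$, we obtain
\[
(\one,C^nx)=(\one,C^nx'),\qquad (x,C^nx)=(x',C^nx')\qquad(n\ge0).
\]
Hence, for each spectral projection $\Pi$ of $C$, the pairs $(\Pi\one,\Pi x)$ and $(\Pi\one,\Pi x')$ have the same Gram matrix. Some orthogonal map of the range of $\Pi$ therefore carries the first pair to the second. The direct sum of these maps commutes with $C$, fixes $\one$, and sends $x$ to $x'$.
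\end{proof}

\end{document}
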